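\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A single-channel stability proof for switching control of underactuated multi-channel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the semiglobal exponential stability theorem of Lee, Dimarogonas and Kim for event-triggered switching control of multi-channel systems. The theorem assumes positively spanning channels and an input bound above an explicit threshold. We keep its controller, threshold and decay rate, and prove its three conclusions along every closed-loop solution. The bound on the reference acceleration is read in the Euclidean norm, as the original proof uses it; with the componentwise norm the statement is false. The proof compares both optimization problems in the controller with an input acting through one channel. It needs no optimality multipliers, no formula for either optimizer and no induction over events. We also show that, when events are allowed on the triggering boundary, solutions exist and events cannot accumulate unless the tracking error reaches zero. The result on noninstantaneous switching for quasi-static manipulation toward a fixed target follows as a corollary.
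\end{abstract}

\section{Introduction}

A few robots pushing a common object can occupy only some of its contact points, and each robot supplies a bounded force of one sign. A controller for such a task must therefore choose the active channels as well as the forces. Lee, Dimarogonas and Kim \cite{lee} choose the channels by a Mixed Integer Program (MIP) and the forces by a quadratic program (QP). The MIP is solved again only when the QP becomes infeasible or demands too much force. Their main result \cite[Thm.~3]{lee} has three parts: the event times increase strictly, the MIP is feasible at each of them, and the tracking error is semiglobally exponentially stable.

The proof in \cite{lee}, the only one known to us, has several layers. A feasibility theorem for the MIP comes first, followed by an exchange argument on sets of channels. The QP is then solved through a case analysis of its Karush--Kuhn--Tucker (KKT) conditions and a block matrix inversion. Finally, the resulting formula is estimated inside a three-step induction over the events. Most of this work can be avoided by one observation: \emph{no component of a minimum-norm input exceeds the magnitude of a feasible input that uses a single channel.}

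The other ideas we use are known. Selecting the mode in which a Lyapunov function decreases fastest is the min-projection strategy of \cite{pettersson}, and the QP is a pointwise minimum-norm controller in the sense of \cite{freeman}. The authors of \cite{ravanbakhsh} separated switching times by demanding a faster decrease from a newly chosen mode than from the current one. They also reduced polyhedral input sets to their vertices. The work in \cite{proskurnikov} used the same gap between two decay rates for event-triggered control, and \cite{kishida} maximized a slack variable to lengthen the intervals between events. These three schemes hold the mode or the input constant between events, whereas in \cite{lee} the input varies and its size triggers the events. The observation above makes their gap argument available in that setting.

The contributions of this note are the following.
\begin{itemize}
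    \item We derive the three conclusions of \cite[Thm.~3]{lee}, along every solution and for any number of active channels, from two elementary lemmas (Theorem~\ref{thm:main}). The input threshold is unchanged, with the reference acceleration measured in the Euclidean norm (Remark~\ref{rem:norm}).
    \item We settle the continuation of solutions and the accumulation of events, which \cite{lee} does not address. With events allowed on the triggering boundary, a solution continues for all time unless its error reaches zero, after which it continues as a sliding motion (Theorem~\ref{thm:cont}).
    \item We recover the quasi-static results of \cite{lee}, including convergence to a fixed target under finite switching delays (Corollaries~\ref{cor:qs} and~\ref{cor:delay}).
\end{itemize}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:control} recalls the controller and proves the stability theorem, and Section~\ref{sec:application} treats nonprehensile manipulation. Section~\ref{sec:examples} explains two of our conventions by examples, and Section~\ref{sec:conclusion} concludes.

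\section{Problem Formulation} \label{sec:problem}

\subsection{Notations and preliminaries}

We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$, taken componentwise for vectors. The symbol $\|\cdot\|$ is the Euclidean norm, and $[a;b]$ stacks two vectors. The smallest and largest eigenvalues of a symmetric matrix $K$ are $\lambda_m(K)$ and $\lambda_M(K)$.

\subsection{System model}

Fix $b_1,\dots,b_m\in\mathbb{R}^n$, $n_a\in[m]$ and $u_u>0$. The system is
\begin{equation} \label{eq:system}
    \ddot q=f(q,\dot q)+G(q,\dot q)\sum_{i\in A}b_iu_i ,
\end{equation}
where $q\in\mathbb{R}^n$, the active set $A\subset[m]$ has $n_a$ elements, and $0\le u_i\le u_u$. The binary vector $\delta$ of \cite{lee} is the indicator of $A$. The goal is to track a reference $q_d(t)$.

\begin{assumption} \label{as:span}
    Every vector of $\mathbb{R}^n$ is a nonnegative combination of $b_1,\dots,b_m$.
\end{assumption}
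\begin{assumption} \label{as:reg}
    The maps $f$ and $G$ are locally Lipschitz, and $G$ is invertible everywhere.
\end{assumption}
\begin{assumption} \label{as:ref}
    The reference is of class $C^2$, and $\sup_{t\ge0}\|\ddot q_d(t)\|\le h_a$.
\end{assumption}

The channels enter the input threshold through their cosine measure \cite{kolda},
\begin{equation} \label{eq:d1}
    d_1=\min_{\|p\|=1}\ \max_{i\in[m]}\ b_i^\top p>0 .
\end{equation}
To see that it is positive, write a unit vector as $p=\sum_i\alpha_ib_i$ with $\alpha_i\ge0$. Then $\sum_i\alpha_ib_i^\top p=1$, so some $b_i^\top p$ is positive. The minimum is attained by compactness.

\begin{remark} \label{rem:norm}
    In \cite{lee}, the bound in Assumption~\ref{as:ref} is printed as $\|\ddot q_d(t)\|_\infty\le h_a$, but the proof there uses $\|\ddot q_d(t)\|\le h_a$. We assume the latter. If the subscript is taken to mean the largest component, the theorem is false (Example~1), and it is restored by replacing $h_a$ with $\sqrt n\,h_a$.
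\end{remark}

\section{Event-Triggered Switching Control} \label{sec:control}

The controller in this section is that of \cite{lee}. We attach a scalar margin $g_j$ to each channel. Lemma~\ref{lem:mip} shows that the MIP activates a channel with positive margin when the error is nonzero, and Lemma~\ref{lem:qp} shows that no event occurs while that margin stays positive.

\subsection{Error dynamics}

Take symmetric gains $K_q,K_v>\frac12I$. Set $c=2\min\{\lambda_m(K_q),\lambda_m(K_v)\}-1$ and fix $c_d\in(0,c)$. Define
\begin{gather}
    e_q=q_d-q,\quad e_v=\dot e_q+K_qe_q,\quad e=[e_q;e_v], \nonumber\\
    w=\ddot q_d-f+(K_q+K_v)e_v-K_q^2e_q . \label{eq:w}
\end{gather}
Here $w=G\tau$, where $\tau$ is the backstepping input of \cite{lee}. Differentiation gives
\begin{equation} \label{eq:error}
\begin{aligned}
    \dot e_q&=-K_qe_q+e_v,\\
    \dot e_v&=-K_ve_v+w-G\textstyle\sum_{i\in A}b_iu_i .
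\end{aligned}
\end{equation}
Let $V=\frac12\|e\|^2$ and
\begin{equation} \label{eq:sr}
    s_i=b_i^\top G^\top e_v,\qquad r=e_v^\top w-(c-c_d)V .
\end{equation}
Since $e_q^\top e_v\le V$, (\ref{eq:error}) implies
\begin{equation} \label{eq:Vdot}
    \dot V\le-c_dV+r-\sum_{i\in A}s_iu_i .
\end{equation}
The \emph{margin} of channel $j$ is
\begin{equation} \label{eq:g}
    g_j=u_us_j-r .
\end{equation}
It is the slack left in (\ref{eq:Vdot}) when channel $j$ acts alone at full force. All of $f$, $G$, $w$, $s_i$, $r$ and $g_j$ are regarded as continuous functions of $(t,e)$, and none depends on $A$.

\subsection{Channel selection by MIP}

At an event, the new active set is taken from any optimizer of
\begin{equation} \label{eq:mip}
\begin{aligned}
    \max_{A,u,\rho}\quad&\rho\\
    \text{s.t.}\quad&|A|=n_a,\quad 0\le u_i\le u_u\quad(i\in A),\\
    &0\le\rho\le\textstyle\sum_{i\in A}s_iu_i-r .
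\end{aligned}
\end{equation}
The next lemma condenses \cite[Claim~1]{lee} and an estimate from the proof of \cite[Thm.~3]{lee}. It exchanges only one channel and keeps the term $(c-c_d)V$, which that estimate discards.

\begin{lemma} \label{lem:mip}
    Let Assumptions~\ref{as:span} and~\ref{as:reg} hold, and suppose that at $(t,e)$
    \begin{equation} \label{eq:authority}
        \|w\|\le u_ud_1\sqrt{\lambda_m(GG^\top)} .
    \end{equation}
    Then (\ref{eq:mip}) has an optimizer, and every optimal $A$ contains a channel $j$ with $g_j\ge(c-c_d)V$.
\end{lemma}
\begin{proof}
    Let $M=\max_{i\in[m]}s_i$. By (\ref{eq:d1}) and (\ref{eq:authority}),
    \begin{equation*}
        u_uM\ge u_ud_1\|G^\top e_v\|\ge\|w\|\,\|e_v\|\ge r+(c-c_d)V .
    \end{equation*}
    Thus every $j$ with $s_j=M$ has $g_j\ge(c-c_d)V$. Any $A$ containing such a $j$ is feasible with $u_j=u_u$, the other inputs zero and $\rho=0$. An optimizer exists by compactness.

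    Suppose that an optimal $A$ contains no such $j$. Then the $s_i$, $i\in[m]$, are not all equal, so $G^\top e_v\ne0$ and $M>0$. Any $i\in A$ has $s_iu_i\le s_i^+u_u<Mu_u$. Replacing $i$ with $j$ at full force permits a larger $\rho$, a contradiction.
\end{proof}

\subsection{QP-based controller and event-triggering condition}

Between events, $A$ is held and the input is
\begin{equation} \label{eq:qp}
    \bar u=\argmin_{u\in\mathbb{R}^A}\Big\{\tfrac12\|u\|^2:\ u\ge0,\ \sum_{i\in A}s_iu_i\ge r\Big\}.
\end{equation}
The event-triggering condition is
\begin{equation} \label{eq:trigger}
    \Big(r>0\ \text{and}\ \max_{i\in A}s_i\le0\Big)\quad\text{or}\quad\max_{i\in A}\bar u_i>u_u .
\end{equation}
If the first alternative fails, then $u=0$ or a large input on a channel with $s_i>0$ is feasible, so $\bar u$ is well defined.

A strict inequality need not have a first time at which it holds. As is customary for hybrid systems \cite{goebel}, we therefore admit events on the boundary as well.

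\begin{definition} \label{def:solution}
    A pair $(t,e)$ is an \emph{event point} for $A$ if $e\ne0$ and (\ref{eq:trigger}) holds with both signs $>$ relaxed to $\ge$. A \emph{solution} starts at $t=0$ from any active set and has events at times $t_1\le t_2\le\cdots$. Between events, (\ref{eq:trigger}) is false and $e$ is a locally absolutely continuous solution of (\ref{eq:error}) with $u=\bar u$. Each event occurs at an event point for the current $A$, leaves $e$ unchanged and updates $A$ by (\ref{eq:mip}). A solution ends if (\ref{eq:mip}) is infeasible at an event or if the events accumulate.
\end{definition}

At $e=0$ we have $r=0$ and $\bar u=0$, so (\ref{eq:trigger}) is false. Hence every point at which (\ref{eq:trigger}) holds is an event point, and a statement about all solutions covers those that use only strict triggering. The bounds $0\le u_i\le u_u$ hold between events by construction.

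\begin{lemma} \label{lem:qp}
    If $g_j(t,e)>0$ for some $j\in A$, then $(t,e)$ is not an event point for $A$.
\end{lemma}
\begin{proof}
    The inequality $r<u_us_j$ rules out $r\ge0\ge s_j$, and with it the first alternative. It also gives $r<\theta s_j$ for some $\theta\in(0,u_u)$. The input equal to $\theta$ on channel $j$ and zero elsewhere is then feasible for (\ref{eq:qp}). By minimality,
    \begin{equation*}
        \max_{i\in A}\bar u_i\le\|\bar u\|\le\theta<u_u . \qedhere
    \end{equation*}
\end{proof}

\subsection{Stability analysis}

For $V_0\ge0$, let $\mathcal R=\{(t,e):t\ge0,\ V\le V_0\}$.

\begin{theorem}[{\cite[Thm.~3]{lee}}] \label{thm:main}
    Let Assumptions~\ref{as:span}--\ref{as:ref} hold. Suppose that, on $\mathcal R$, $\|f\|\le h_b$ and
    \begin{equation} \label{eq:threshold}
        u_u\ge\frac{h_a+h_b+\big(\lambda_M(K_q+K_v)+\lambda_M(K_q^2)\big)\sqrt{2V_0}}{d_1\sqrt{\lambda_m(GG^\top)}} .
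    \end{equation}
    Then, for any $n_a\in[m]$, every solution with $V(0)\le V_0$ has the following properties:
    \begin{enumerate}[label=S\arabic*)]
        \item Consecutive events satisfy $t_k<t_{k+1}$.
        \item The MIP (\ref{eq:mip}) is feasible at every $t_k$.
        \item Throughout the solution,
        \begin{equation} \label{eq:decay}
            \|e(t)\|\le\exp(-c_dt/2)\,\|e(0)\| .
        \end{equation}
    \end{enumerate}
\end{theorem}
\begin{proof}
    Between events, (\ref{eq:Vdot}) and the constraint in (\ref{eq:qp}) give $\dot V\le-c_dV$. Events do not change $e$. This proves S3) and shows that the solution stays in $\mathcal R$.

    On $\mathcal R$ we have $\|e_q\|,\|e_v\|\le\sqrt{2V_0}$, so by (\ref{eq:w}) the numerator in (\ref{eq:threshold}) is at least $\|w\|$. Thus (\ref{eq:authority}) holds, and Lemma~\ref{lem:mip} gives S2).

    Let $j$ be the channel supplied by Lemma~\ref{lem:mip} at the $k$th event. It is still active when the next event occurs. Since $e(t_k)\ne0$, Lemmas~\ref{lem:mip} and~\ref{lem:qp} give, along the solution,
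    \begin{equation} \label{eq:drop}
        g_j(t_k)\ge(c-c_d)V(t_k)>0\ge g_j(t_{k+1}).
    \end{equation}
    Hence $t_{k+1}\ne t_k$, which is S1).
\end{proof}

\begin{remark}
    Estimate (\ref{eq:decay}) is semiglobal exponential stability in the sense of \cite{lee}: the size $V_0$ of the set of initial errors affects only the required input bound. The state at which $G$ is evaluated in (\ref{eq:threshold}) is not specified in \cite{lee}. The proof above uses (\ref{eq:threshold}) only at the events, so S1)--S3) remain true if it is assumed only there.
\end{remark}

This finishes the proof of the stability theorem. To use (\ref{eq:decay}) for all $t\ge0$, one also needs solutions to continue, which \cite{lee} takes for granted. The same inequality (\ref{eq:drop}) answers this question.

\begin{theorem} \label{thm:cont}
    Under the hypotheses of Theorem~\ref{thm:main}, let $0<V(0)\le V_0$. Then solutions exist. Continue any solution as far as possible with $e\ne0$, and let $T$ be the resulting end time. One of the following holds:
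    \begin{enumerate}[label=(\roman*)]
        \item $T=\infty$, and each bounded interval contains finitely many events.
        \item $T<\infty$ and $e(t)\to0$ as $t\uparrow T$. The continuation $e\equiv0$ on $[T,\infty)$ is then a sliding (Krasovskii) solution of the closed loop.
    \end{enumerate}
    In both cases (\ref{eq:decay}) holds for all $t\ge0$. If $\ddot q_d\equiv f(q_d,\dot q_d)$, only (i) occurs.
\end{theorem}
\begin{proof}
    The proof, with the definition of a sliding solution, is in the Appendix.
\end{proof}

The last condition holds for a constant target with $f(q_d,0)=0$, as in the free-flyer simulations of \cite{lee}. Without it, case (ii) can occur (Example~2).

\section{Application to Nonprehensile Manipulation} \label{sec:application}

\subsection{Quasi-static dynamics}

Pushing is modeled in \cite{lee} by the first-order system
\begin{equation} \label{eq:qs}
    \dot q=G(q)\sum_{i\in A}b_iu_i .
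\end{equation}
Take a symmetric $K_q>0$ and set $e=q_d-q$, $w=\dot q_d+K_qe$, $c=2\lambda_m(K_q)$ and $c_d\in(0,c)$. The controller is again (\ref{eq:mip}), (\ref{eq:qp}) and (\ref{eq:trigger}), with $e$ in place of $e_v$ in (\ref{eq:sr}).

\begin{corollary}[{cf.\ \cite[Cor.~2]{lee}}] \label{cor:qs}
    Let Assumptions~\ref{as:span} and~\ref{as:reg} hold, let $q_d\in C^1$ with $\sup_{t\ge0}\|\dot q_d(t)\|\le h_a$, and suppose that on $\mathcal R$
    \begin{equation} \label{eq:threshold-qs}
        u_u\ge\frac{h_a+\lambda_M(K_q)\sqrt{2V_0}}{d_1\sqrt{\lambda_m(GG^\top)}} .
    \end{equation}
    Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:cont} hold for (\ref{eq:qs}), with $\dot q_d\equiv0$ replacing the condition $\ddot q_d\equiv f(q_d,\dot q_d)$.
\end{corollary}
\begin{proof}
    Now $\dot e=-K_qe+w-G\sum_{i\in A}b_iu_i$, which gives (\ref{eq:Vdot}). Condition (\ref{eq:threshold-qs}) gives (\ref{eq:authority}) on $\mathcal R$. If $\dot q_d\equiv0$, then $\|w\|\le\lambda_M(K_q)\|e\|$, as Step~3 of the Appendix requires. With these facts both proofs apply unchanged.
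\end{proof}

\subsection{Noninstantaneous switching}

\begin{corollary}[{\cite[Thm.~4]{lee}}] \label{cor:delay}
    In Corollary~\ref{cor:qs}, let $\dot q_d\equiv0$ and $V(0)\le V_0$. Suppose that the input is set to zero on each interval $[t_k,t_k+\Delta_k)$, where $0<\Delta_k<\infty$. Then (\ref{eq:mip}) is feasible at every event and $t_{k+1}-t_k>\Delta_k$. Every solution continues to $[0,\infty)$, and $\|e(t)\|$ is nonincreasing and tends to zero.
\end{corollary}
\begin{proof}
    If $e(0)=0$, the object stays at rest, so assume $e(0)\ne0$. During a pause $e$ is constant. Thus $V$ is still nonincreasing, and feasibility and (\ref{eq:drop}) follow as before. The margins now depend on $e$ alone, so (\ref{eq:drop}) forces $t_{k+1}>t_k+\Delta_k$.

    The closed loop is autonomous, so deleting the pauses gives an undelayed solution, and inserting them reverses this operation. By Corollary~\ref{cor:qs}, the undelayed solution continues for all time, tends to zero and has finitely many events in each bounded interval. Each of its points is therefore reached after a finite total delay.
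\end{proof}

\section{Examples} \label{sec:examples}

In both examples, $G=K_q=K_v=I$ and $n_a=1$.

\subsection{Example 1 -- the norm in Assumption~\ref{as:ref}}

Let $n=2$ and $f=0$, and let the channels be $[\pm1;0]$ and $[0;\pm1]$, so that $d_1=1/\sqrt2$. Take $q_d(t)=\frac12t^2[1;1]$ and $u_u=3/2$. The componentwise norm would allow $h_a=1$, and (\ref{eq:threshold}) would read $3/2\ge\sqrt2\,(1+3\sqrt{2V_0})$. This holds for small $V_0>0$. However, every admissible input gives $\ddot q_1+\ddot q_2\le3/2$, while the reference has $\ddot q_{d,1}+\ddot q_{d,2}=2$. No controller can track this reference.

\subsection{Example 2 -- arrival in finite time}

Let $n=1$, $b_1=1$, $b_2=-1$, $f=-1$ and $q_d=0$, with $u_u$ satisfying (\ref{eq:threshold}). Put $\sigma=\frac12-t$ and consider the free flight $q=-\sigma^2/2$ for $0\le t<\frac12$. Along it,
\begin{equation*}
    e_v=-\sigma+\tfrac12\sigma^2<0,\qquad w=1-2\sigma+\tfrac12\sigma^2>0 .
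\end{equation*}
Hence $r<0$ and $\bar u=0$, so this is a closed-loop solution. It reaches $e=0$ at $T=\frac12$. By (\ref{eq:decay}), an ordinary continuation would have $e\equiv0$. Then $\bar u=0$ and $\ddot q=-1$, contradicting $q\equiv0$. The generalized continuation in Theorem~\ref{thm:cont}(ii) is thus unavoidable for this controller.

\section{Conclusion} \label{sec:conclusion}

The stability theorem of \cite{lee} reduces to following the margin of one channel. Under the input threshold, the MIP activates a channel with margin at least $(c-c_d)V$, and the minimum-norm property of the QP prevents another event until that margin is spent. The same inequality excludes accumulation of events at nonzero error. We have not established a lower bound on the time between events that is uniform as the error tends to zero.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
    \textbf{Step 1 (local continuation):} Fix $A$ and write $s=(s_i)_{i\in A}$. On the open set
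    \begin{equation*}
        \Omega_A=\{r<0\}\cup\{\textstyle\max_{i\in A}s_i>0\},
    \end{equation*}
    we have $\bar u=0$ if $r\le0$, and $\bar u=rs^+/\|s^+\|^2$ if $r>0$. Indeed, the latter vector is feasible and has norm $r/\|s^+\|$, while every feasible $u$ satisfies $r\le s^\top u\le\|s^+\|\,\|u\|$. (This is the formula of \cite[Thm.~2]{lee}.) Thus $\bar u$ is continuous on $\Omega_A$. Moreover, $s^\top\bar u=r^+$ wherever (\ref{eq:qp}) is feasible.

    The points with $e\ne0$ that are not event points for $A$ form the open set
    \begin{equation*}
        \{(t,e)\in\Omega_A:\ e\ne0,\ \textstyle\max_{i\in A}\bar u_i<u_u\}.
    \end{equation*}
    From any point of this set, Peano's theorem provides a flow within it for a positive time. At an event point in $\mathcal R$, Lemmas~\ref{lem:mip} and~\ref{lem:qp} show that one event places the point in the corresponding set for the new $A$. A solution can therefore be started or prolonged at every point of $\mathcal R$ with $e\ne0$.

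    \textbf{Step 2 (end time):} If $T=\infty$, the events do not accumulate, by Definition~\ref{def:solution}, and (i) holds. Let $T<\infty$. The error and the input are bounded on $[0,T)$, hence so is $\dot e$, and $e(t)$ has a limit $e_*$ as $t\uparrow T$.

    If there are finitely many events, then $e_*=0$, since otherwise Step~1 would prolong the solution. If there are infinitely many, then $t_k\to T$, and (\ref{eq:drop}) gives
    \begin{equation*}
        (c-c_d)V(t_k)\le\max_{j\in[m]}|g_j(t_k)-g_j(t_{k+1})|\to0,
    \end{equation*}
    because each $g_j$ is continuous at $(T,e_*)$. Again $e_*=0$.

    \textbf{Step 3 (unforced references):} Suppose that $\ddot q_d\equiv f(q_d,\dot q_d)$ and $T<\infty$. By (\ref{eq:w}) and Assumption~\ref{as:reg}, $\|w\|\le L\|e\|$ on $[0,T)$ for some $L$. Also, $s^\top\bar u=r^+\le|e_v^\top w|$. Hence (\ref{eq:error}) gives $\dot V\ge-CV$ for some constant $C$. Then $V(t)\ge\exp(-Ct)V(0)$, which contradicts $e_*=0$.

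    \textbf{Step 4 (sliding):} Let $F(t,p)$ be the set of right-hand sides of (\ref{eq:error}) at $e=p$, with $u=\bar u$, over all $A$ for which (\ref{eq:trigger}) is false. A sliding, or Krasovskii, solution is a locally absolutely continuous function such that, for almost every $t$ and all $\varepsilon>0$,
    \begin{equation*}
        \dot e\in F_\varepsilon(t,e):=\overline{\operatorname{co}}\bigcup_{\|p-e\|\le\varepsilon}F(t,p),
    \end{equation*}
    where $\overline{\operatorname{co}}$ is the closed convex hull. It suffices to show $0\in F_\varepsilon(t,0)$ for $0<\varepsilon\le\sqrt{2V_0}$. If this fails, separation gives a vector $p$ with $\|p\|=\varepsilon$ and $p^\top z>0$ for all $z\in F_\varepsilon(t,0)$. By Lemmas~\ref{lem:mip} and~\ref{lem:qp}, there exists $z\in F(t,p)$. By (\ref{eq:Vdot}) and (\ref{eq:qp}), it satisfies $p^\top z=\dot V\le0$, a contradiction.
\end{proof}

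\end{document}
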